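# Leaving Out Comparison Geometry: A Short Analysis of Riemannian Loopless Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the linear convergence theorem of Demidovich, Malinovsky and Richtárik for Riemannian Loopless SVRG (R-LSVRG). Its proof rests on a trigonometric inequality derived from Toponogov's theorem, and the known shortcut to that inequality uses the Hessian comparison theorem. We obtain the same stepsize, rate and Lyapunov function without any comparison theorem. The definition of curvature, evaluated at a single point, bounds the Hessian of the squared distance within a factor $5/3$ of the sharp constant. Centering the gradient estimator wins that factor back. The proof, geometry included, takes about a page. We also give one short argument for the general non-convex theorems on R-PAGE and R-MARINA.

## 1 Introduction

Our subject is the problem

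$$\min_{x\in\mathcal X\subset\mathcal M}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

in which $\mathcal X$ is a geodesically convex subset of a Riemannian manifold $\mathcal M$. The components $f_i$ have Lipschitz gradients and need not be convex.

SVRG (Johnson and Zhang, 2013) corrects a stochastic gradient by means of a full gradient stored at a reference point. Hofmann et al. (2015) and Kovalev et al. (2020) let a coin decide when that point is renewed. Zhang et al. (2016) carried SVRG over to manifolds. Demidovich, Malinovsky and Richtárik (2024), cited below as DMR, did the same for the loopless method. Their leading theorem gives a linear rate when $f$ is strongly g-convex.

The deep ingredient of that theorem is geometric: one must bound the growth of $d^2(\cdot,x^*)$ along a step. DMR quote the bound from Zhang and Sra (2016, Lemma 6), whose proof uses Toponogov's theorem and four auxiliary lemmas on hyperbolic triangles. The shortest alternative we know derives it from the Hessian comparison theorem (Alimisis et al., 2020; Martínez-Rubio and Pokutta, 2023). Both routes compare $\mathcal M$ with hyperbolic space to obtain a sharp constant. We show that the theorem does not need the sharp constant, so the comparison can be left out.

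## 2 Contributions

- **R-LSVRG without comparison geometry.** We prove the theorem of DMR with its original constants. Beyond definitions, the only geometric input is the formula for the gradient of the squared distance. We use no model space, Jacobi field, second variation or comparison of differential equations.

- **A correction to the statement.** The printed theorem freezes a weight at its value for the largest stepsize, and in that form it can fail for smaller stepsizes. We prove it for every admissible stepsize with the weight used in the proof of DMR. We also show that the printed inequality always holds up to a factor $2$.

- **R-PAGE and R-MARINA.** One summation, without a Lyapunov function, gives the finite-sum, online and distributed non-convex theorems, and removes a term from the online bound. These proofs were already elementary, so the saving here is modest. We do not treat the Polyak–Łojasiewicz variants.

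## 3 Preliminaries

The manifold $\mathcal M$ is complete. We write $d$ for its distance, $\mathrm{Exp}$ for its exponential map, and $\Gamma_x^y$ for parallel transport along the geodesic from $x$ to $y$. Parallel transport is a linear isometry. The curvature tensor is defined by

$$R(U,V)W=\nabla_U\nabla_VW-\nabla_V\nabla_UW-\nabla_{[U,V]}W .$$

The number $\langle R(v,w)w,v\rangle$ equals $\|v\|^2\|w\|^2-\langle v,w\rangle^2$ times the sectional curvature of the plane of $v$ and $w$.

**Assumption 1 (Geodesic strong convexity).** There is $\mu>0$ such that, for all $x,y\in\mathcal X$,
$$f(y)\ge f(x)+\langle\nabla f(x),\mathrm{Exp}_x^{-1}(y)\rangle+\tfrac\mu2d^2(x,y).$$

**Assumption 2 (Geodesic smoothness).** For all $i$ and all $x,y\in\mathcal X$,
$$\|\nabla f_i(x)-\Gamma_y^x\nabla f_i(y)\|\le L\,d(x,y).$$

Averaging gives the same bound for $f$. Integrating it along a geodesic gives

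$$f(\mathrm{Exp}_x u)\le f(x)+\langle\nabla f(x),u\rangle+\tfrac L2\|u\|^2.\tag{2}$$

**Assumption 3 (Geometry).**

- (a) $f$ has a minimizer $x^*\in\mathcal X$.
- (b) $\mathcal X$ is compact, with diameter at most $D$.
- (c) The exponential map is invertible within $\mathcal X$. Two points of $\mathcal X$ are joined by a unique minimizing geodesic, and it lies in $\mathcal X$.
- (d) Sectional curvatures on $\mathcal X$ are at least $\kappa_{\min}$.

As in the proof of DMR, the problem is treated as unconstrained: $\nabla f(x^*)=0$, and the geodesic steps of R-LSVRG stay in $\mathcal X$. Their upper curvature bound is not needed.

**Definition 1 (Curvature constant).** Put $\kappa=\max\{-\kappa_{\min},0\}$. Let $\zeta=\sqrt\kappa D/\tanh(\sqrt\kappa D)$, with $\zeta=1$ if $\sqrt\kappa D=0$.

Since $\tanh t\le\min\{t,1\}$ for $t\ge0$, we have

$$\zeta\ge1,\qquad \zeta^2\ge\kappa D^2.\tag{3}$$

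Nothing else about $\zeta$ will be used.

Let $h=\frac12d^2(\cdot,x^*)$. As usual, we take the inverse in (c) to be smooth, so that $h$ is smooth near $\mathcal X$. Appendix D shows that this convention can be dropped. By the Gauss lemma,

$$Z(x):=\nabla h(x)=-\mathrm{Exp}_x^{-1}(x^*),\qquad \|Z\|^2=2h .$$

**Lemma 1.** *Let Assumption 3 hold. If $\mathrm{Exp}_x(tu)\in\mathcal X$ for $0\le t\le1$, then*

$$d^2(\mathrm{Exp}_xu,x^*)\le d^2(x,x^*)+2\langle Z(x),u\rangle+\tfrac53\zeta\|u\|^2.\tag{4}$$

Comparison theorems give (4) without the factor $5/3$. The interest of the weaker form is its proof, given in Appendix B.

## 4 Riemannian LSVRG

> **Algorithm 1 (R-LSVRG).** Choose $x^0=y^0\in\mathcal X$, $\eta>0$ and $p\in(0,1]$. For $k=0,1,\dots$:
>
> 1. Draw $i$ uniformly from $\{1,\dots,n\}$.
> 2. Set $g^k=\nabla f_i(x^k)-\Gamma_{y^k}^{x^k}\big(\nabla f_i(y^k)-\nabla f(y^k)\big)$.
> 3. Set $x^{k+1}=\mathrm{Exp}_{x^k}(-\eta g^k)$.
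> 4. Set $y^{k+1}=x^k$ with probability $p$, and $y^{k+1}=y^k$ otherwise.

**Theorem 1.** *Let Assumptions 1–3 hold and let $0<\eta\le\frac{\mu}{16L^2\zeta}$. Put*

$$\rho=\max\Big\{1-\eta\mu,\ 1-\frac p2\Big\},\qquad 
\Phi^k=d^2(x^k,x^*)+\frac{12L^2\eta^2\zeta}{p}\,d^2(y^k,x^*).$$

*Then Algorithm 1 satisfies $\mathbb E[\Phi^k]\le\rho^k\Phi^0$ for all $k\ge0$.*

**Corollary 1.** *For $\eta=\frac{\mu}{16L^2\zeta}$, the bound $\mathbb E[\Phi^K]\le\varepsilon\Phi^0$ holds after $K=\mathcal O\big((\frac1p+\frac{L^2\zeta}{\mu^2})\log\frac1\varepsilon\big)$ iterations. If also $p=1/n$, the expected number of component gradients is $\mathcal O\big((n+\frac{L^2\zeta}{\mu^2})\log\frac1\varepsilon\big)$.*

The function $\Phi^k$ is the one defined in the proof of DMR. Their statement prints the weight $\frac{3\mu^2}{64pL^2\zeta}$, which is the value of $\frac{12L^2\eta^2\zeta}{p}$ at $\eta=\frac{\mu}{16L^2\zeta}$. At that stepsize, Theorem 1 is exactly the printed statement.

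For smaller stepsizes the printed weight cannot be kept. Take $n=1$ and $f(x)=x^2/2$ on $[-1,1]\subset\mathbb R$, with $x^0=1$, $p=3/64$ and $\eta=1/64$. Then $L=\mu=\zeta=1$, the printed weight is $1$, and $\rho=1-\eta$. Since $x^1=1-\eta$ and $y^1=1$, the printed inequality for $k=1$ reads $(1-\eta)^2+1\le2(1-\eta)$, which is false.

The next corollary shows that any other weight costs at most a factor $2$.

**Corollary 2.** *Under the assumptions of Theorem 1,*

$$\mathbb E[d^2(x^k,x^*)]\le\rho^kd^2(x^0,x^*),\qquad \mathbb E[d^2(y^k,x^*)]\le2\rho^kd^2(x^0,x^*).$$

*Hence $\mathbb E[\Phi^k]\le2\rho^k\Phi^0$ if the weight in $\Phi^k$ is replaced by any nonnegative number.*

## 5 Riemannian PAGE

In this section and the next, Assumption 2 holds on all of $\mathcal M$, and $f\ge f^*$ for some real $f^*$. Assumptions 1 and 3 are dropped. We put $\delta^0=f(x^0)-f^*$ and draw $\widehat x^K$ uniformly from $x^0,\dots,x^{K-1}$. We write $\Gamma$ for transport along the step from $x^k$ to $x^{k+1}$, and set

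$$\Delta_i^k=\nabla f_i(x^{k+1})-\Gamma\,\nabla f_i(x^k).$$

### 5.1 The gradient estimator

Let $\nabla f_B$ denote the average gradient over a fresh minibatch of size $B$.

> **Algorithm 2 (R-PAGE).** Set $g^0=\nabla f_B(x^0)$. For $k=0,1,\dots$:
>
> 1. Set $x^{k+1}=\mathrm{Exp}_{x^k}(-\eta g^k)$.
> 2. With probability $p$, set $g^{k+1}=\nabla f_B(x^{k+1})$.
> 3. Otherwise, draw a fresh minibatch $I$ of size $b$ and set $g^{k+1}=\Gamma g^k+\frac1b\sum_{i\in I}\Delta_i^k$.

### 5.2 Convergence for finite sums

Here $B=n$, meaning $\nabla f_B=\nabla f$. The minibatch $I$ is uniform, with or without replacement.

**Theorem 2.** *If $0<\eta L\le\big(1+\sqrt{\frac{1-p}{pb}}\big)^{-1}$, then Algorithm 2 satisfies*
$$\mathbb E\|\nabla f(\widehat x^K)\|^2\le\frac{2\delta^0}{\eta K}.$$

### 5.3 Convergence in the online setting

Now $f=\mathbb E[f(\cdot,\xi)]$, and minibatches consist of independent samples $f_i=f(\cdot,\xi_i)$. Each sample satisfies Assumption 2. Its gradient is unbiased and has variance at most $\sigma^2$.

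**Theorem 3.** *With the stepsize of Theorem 2, Algorithm 2 satisfies*
$$\mathbb E\|\nabla f(\widehat x^K)\|^2\le\frac{2\delta^0}{\eta K}+\frac{\sigma^2}{B}.$$

The bound of DMR contains the further term $\sigma^2/(pBK)$.

## 6 Riemannian MARINA

Worker $i$ holds $f_i$ and a random compressor $\mathcal Q_i$ with $\mathbb E[\mathcal Q_i(u)]=u$ and $\mathbb E\|\mathcal Q_i(u)-u\|^2\le\omega\|u\|^2$. As in the proof of DMR, the compressions are independent and the workers share one coin.

> **Algorithm 3 (R-MARINA, aggregated form).** Set $g^0=\nabla f(x^0)$. For $k=0,1,\dots$:
>
> 1. Set $x^{k+1}=\mathrm{Exp}_{x^k}(-\eta g^k)$.
> 2. With probability $p$, set $g^{k+1}=\nabla f(x^{k+1})$.
> 3. Otherwise, set $g^{k+1}=\Gamma g^k+\frac1n\sum_{i=1}^n\mathcal Q_i(\Delta_i^k)$.

**Theorem 4.** *If $0<\eta L\le\big(1+\sqrt{\frac{(1-p)\omega}{pn}}\big)^{-1}$, then Algorithm 3 satisfies*
$$\mathbb E\|\nabla f(\widehat x^K)\|^2\le\frac{2\delta^0}{\eta K}.$$

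## 7 Conclusion

The rate of R-LSVRG needs only one consequence of the curvature bound: the largest eigenvalue $\lambda$ of the Hessian of $\frac12d^2(\cdot,x^*)$ on $\mathcal X$ satisfies $\lambda(\lambda-1)\le\zeta^2$. This can be read off from the definition of curvature at the point where $\lambda$ is attained. With a centered bound on the gradient estimator, it gives the theorem with no loss in the constants.

## Appendix A. Extended Related Work

### A.1 The squared distance

The sharp form of (4) has three standard proofs.

| Route | What it requires |
|---|---|
| Triangle comparison (Zhang and Sra, 2016; used by DMR) | Toponogov's theorem, the hyperbolic law of cosines, and a differential inequality for it |
| Variational Hessian bound (Cordero-Erausquin et al., 2001, Lemma 3.12; used by Bonnabel, 2013) | The second variation formula and a test field modeled on hyperbolic space |
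| Riccati comparison (Petersen, 2006; Lezcano-Casado, 2020) | The radial curvature equation along a geodesic, its hyperbolic solution, and an ODE comparison principle with a singular initial condition |

The identity in (6) below is the classical radial curvature equation, which we derive on the spot. We evaluate it at one maximum point and never integrate it, so the other ingredients of the third route are not needed. Evaluating an identity at a maximum is itself a classical device. Our contribution is the observation that this crude estimate suffices for Theorem 1 with unchanged constants.

### A.2 Variance reduction

Bounding the estimator by distances to $x^*$ follows Zhang et al. (2016). The function $\Phi^k$ and the final addition of two recursions are those of DMR, who follow Kovalev et al. (2020). Splitting the second moment into squared mean and variance is standard; see Reddi et al. (2016). We use that split where DMR apply Young's inequality to the uncentered estimator, and it improves their bound by the factor $3/5$ that we need. A recent Euclidean exposition, for convex components, is Fareed and Lodhi (2026).

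The error recursion (11) below is due to Li et al. (2021) for PAGE, to Gorbunov et al. (2021) for MARINA, and to DMR on manifolds. These works, and the short proof of Li (2021), insert it into a Lyapunov function. We sum the errors directly, as Nguyen et al. (2019) and Li et al. (2020) do for SARAH and its loopless form.

## Appendix B. R-LSVRG: Strongly Convex Case

**Lemma 1 (restated).** *Inequality (4) holds along every geodesic contained in $\mathcal X$.*

*Proof.* The Hessian of $h$ is the symmetric operator $v\mapsto\nabla_vZ$. Taking gradients in $\|Z\|^2=2h$ therefore gives $\nabla_ZZ=Z$.

Let $\lambda$ be the largest eigenvalue of this Hessian over the compact set $\mathcal X$. It is attained at some point $z$, with a unit eigenvector $v$. By Taylor's formula for $t\mapsto h(\mathrm{Exp}_x(tu))$, it suffices to show that $\lambda\le\frac53\zeta$.

Extend $v$ to a unit vector field $V$ near $z$ by parallel transport along geodesics from $z$. At $z$ we then have $\nabla V=0$, and so $[V,Z]=\nabla_VZ=\lambda v$.

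On $\mathcal X$, the function $q=\langle\nabla_VZ,V\rangle$ is maximal at $z$. The geodesic from $z$ to $x^*$ stays in $\mathcal X$ and has initial velocity $-Z(z)$. Hence, at $z$,

$$\langle\nabla_Z\nabla_VZ,V\rangle=Zq\ge0.\tag{5}$$

Since $\|Z(z)\|\le D$, Assumption 3(d), (3) and (5) give, at $z$,

$$-\zeta^2\le\langle R(V,Z)Z,V\rangle
=\underbrace{\langle\nabla_V\nabla_ZZ,V\rangle}_{=\ \lambda}
-\underbrace{\langle\nabla_Z\nabla_VZ,V\rangle}_{\ge\ 0}
-\underbrace{\langle\nabla_{[V,Z]}Z,V\rangle}_{=\ \lambda^2}.\tag{6}$$

Thus $\lambda(\lambda-1)\le\zeta^2$. If $\lambda>\frac53\zeta$, then $\zeta\ge1$ would give $\lambda(\lambda-1)>\frac53\zeta\cdot\frac23\zeta>\zeta^2$, a contradiction. ∎

**Theorem 1 (restated).** *Under Assumptions 1–3, if $0<\eta\le\frac{\mu}{16L^2\zeta}$, then $\mathbb E[\Phi^k]\le\rho^k\Phi^0$.*

*Proof.* Let $\mathbb E_k$ denote expectation conditional on $x=x^k$ and $y=y^k$. Put $r=d(x,x^*)$, $s=d(y,x^*)$ and $\theta=L^2\eta^2\zeta$. The stepsize condition reads $16\theta\le\eta\mu$.

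Since $\nabla f(x^*)=0$, we have

$$\|\nabla f(x)\|\le Lr,\qquad\langle\nabla f(x),Z(x)\rangle\ge\mu r^2.\tag{7}$$

The first bound is smoothness. The second is the sum of Assumption 1 for the pairs $(x,x^*)$ and $(x^*,x)$.

The estimator $g^k$ has mean $\nabla f(x)$. It differs by a constant vector from $\nabla f_i(x)-\Gamma_y^x\nabla f_i(y)$, whose norm is at most $L\,d(x,y)\le L(r+s)$. Its variance is therefore at most $L^2(r+s)^2$, and

$$\mathbb E_k\|g^k\|^2\le L^2\big(r^2+(r+s)^2\big)\le\tfrac35L^2(4r^2+6s^2).\tag{8}$$

The two sides of the last inequality differ by $\frac{L^2}{5}\big[(r-2s)^2+(r-3s)^2\big]$.

Apply Lemma 1 with $u=-\eta g^k$, and use (7) and (8). The factors $\frac53$ and $\frac35$ cancel, and $16\theta\le\eta\mu$ gives

$$\mathbb E_k\,d^2(x^{k+1},x^*)\le(1-2\eta\mu)r^2+\theta(4r^2+6s^2)\le\rho r^2+6\theta\,(s^2-2r^2).\tag{9}$$

The coin flip gives

$$\mathbb E_k\,d^2(y^{k+1},x^*)=pr^2+(1-p)s^2\le\rho s^2-\tfrac p2\,(s^2-2r^2).\tag{10}$$

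Adding $12\theta/p$ times (10) to (9) yields $\mathbb E_k[\Phi^{k+1}]\le\rho\,\Phi^k$. Take expectations and iterate. ∎

*Proof of Corollary 1.* Since $\rho^K\le e^{-(1-\rho)K}$, any $K\ge\max\{16L^2\zeta/\mu^2,\,2/p\}\log(1/\varepsilon)$ suffices. Initialization costs $n$ gradients, and an iteration costs at most $2+pn$ on average. ∎

*Proof of Corollary 2.* We may assume that $\mathcal X$ is not a single point. Then (7) gives $\mu\le L$, so $\eta\mu\le\frac1{16}$ and $\rho-12\theta\ge1-\frac74\eta\mu>0$. Write $a_k=\mathbb E[d^2(x^k,x^*)]$ and $b_k=\mathbb E[d^2(y^k,x^*)]$. By (9) and (10),

$$a_{k+1}\le(\rho-12\theta)a_k+6\theta b_k,\qquad b_{k+1}=pa_k+(1-p)b_k .$$

All coefficients are nonnegative. So $a_k\le m$ and $b_k\le2m$ imply $a_{k+1}\le\rho m$ and $b_{k+1}\le(2-p)m\le2\rho m$. The claim follows by induction from $a_0=b_0$. ∎

## Appendix C. R-PAGE and R-MARINA: Non-Convex Case

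Let $(\alpha,\nu)$ equal $(1/b,\,0)$ for Theorem 2, $(1/b,\,\sigma^2/B)$ for Theorem 3, and $(\omega/n,\,0)$ for Theorem 4.

**Theorems 2–4 (restated).** *If $\eta>0$ and $\eta L\sqrt{\alpha(1-p)/p}\le1-\eta L$, then $\mathbb E\|\nabla f(\widehat x^K)\|^2\le\frac{2\delta^0}{\eta K}+\nu$.*

*Proof.* Put $e^k=g^k-\nabla f(x^k)$. At the start, and after each refresh, this error has second moment at most $\nu$. Without a refresh, $e^{k+1}-\Gamma e^k$ equals

$$\frac1b\sum_{i\in I}\big(\Delta_i^k-\Delta^k\big)\quad\text{(R-PAGE)},\qquad
\frac1n\sum_{i=1}^n\big(\mathcal Q_i(\Delta_i^k)-\Delta_i^k\big)\quad\text{(R-MARINA)},$$

where $\Delta^k=\nabla f(x^{k+1})-\Gamma\,\nabla f(x^k)$.

Given the past, the summands are centered and independent, and $\|\Delta_i^k\|\le L\eta\|g^k\|$. The increment is thus centered, with second moment at most $\alpha L^2\eta^2\|g^k\|^2$. Sampling without replacement only multiplies its variance by $\frac{n-b}{n-1}\le1$. Therefore

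$$\mathbb E\|e^{k+1}\|^2\le p\nu+(1-p)\big(\mathbb E\|e^k\|^2+\alpha L^2\eta^2\,\mathbb E\|g^k\|^2\big).\tag{11}$$

All these moments are finite, by induction and smoothness. Unrolling (11) gives

$$\mathbb E\|e^k\|^2\le\nu+\alpha L^2\eta^2\sum_{j<k}(1-p)^{k-j}\,\mathbb E\|g^j\|^2 .$$

The stepsize condition gives $\alpha L^2\eta^2\sum_{m\ge1}(1-p)^m\le(1-\eta L)^2\le1-\eta L$. Hence

$$\sum_{k<K}\mathbb E\|e^k\|^2\le K\nu+(1-\eta L)\sum_{k<K}\mathbb E\|g^k\|^2.\tag{12}$$

On the other hand, (2) gives

$$\tfrac2\eta\big(f(x^k)-f(x^{k+1})\big)\ge2\langle\nabla f(x^k),g^k\rangle-\eta L\|g^k\|^2
=\|\nabla f(x^k)\|^2+(1-\eta L)\|g^k\|^2-\|e^k\|^2 .$$

Sum over $k<K$, take expectations and use (12). This yields $\sum_{k<K}\mathbb E\|\nabla f(x^k)\|^2\le2\delta^0/\eta+K\nu$. Divide by $K$. ∎

## Appendix D. Auxiliary Results

This appendix is needed only if Assumption 3(c) is read without smoothness of the inverse, so that $\mathcal X$ may contain a cut point of $x^*$. We move the base point slightly, as in Calabi (1958).

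**Lemma 2.** *Lemma 1 holds without assuming that $h$ is smooth, with $Z(x)=-\mathrm{Exp}_x^{-1}(x^*)$.*

*Proof.* Fix $z\in\mathcal X$ and $\epsilon\in(0,1)$. Let $w$ lie a fraction $\epsilon$ of the way along the geodesic from $x^*$ to $z$, and let $S$ be the segment from $w$ to $z$. This segment extends beyond $w$ as a minimizing geodesic, so it contains no cut point of $w$. Thus $h_w=\frac12d^2(\cdot,w)$ is smooth near $S$. The argument for Lemma 1, with $(S,w)$ in place of $(\mathcal X,x^*)$, bounds the Hessian of $h_w$ at $z$ above by $\frac53\zeta$.

The triangle and Cauchy–Schwarz inequalities give

$$h\le\frac{h(w)}{\epsilon}+\frac{h_w}{1-\epsilon},$$

with equality at $z$. The right side has gradient $Z(z)$ at $z$.

Now let $u\ne0$ and $C>\frac53\zeta$, and put $\psi(t)=h(\mathrm{Exp}_x(tu))-\frac C2t^2\|u\|^2$. Taking $\epsilon$ small, we see that at every $t\in[0,1]$ the continuous function $\psi$ is touched from above by a smooth function with negative second derivative. So $\psi$ minus an affine function has no interior local minimum, and $\psi$ is concave. The touching function at $t=0$ has slope $\langle Z(x),u\rangle$, whence $\psi(1)\le\psi(0)+\langle Z(x),u\rangle$. Letting $C\downarrow\frac53\zeta$ gives (4). ∎
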